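\documentclass[a4paper]{scrartcl}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}

\title{Going with the flow:\\
A short proof of the HJB characterization in a two-class bonus-malus system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Enzi and Thonhauser study barrier strategies for reporting claims in a bonus-malus system with two classes and a finite horizon. They characterize the maximal expected utility of terminal wealth as the unique Lipschitz continuous viscosity solution to a system of Hamilton-Jacobi-Bellman equations. We give a short proof of this result, including the Lipschitz estimate and the comparison principle. We assume a Lipschitz continuous utility, compound Poisson claims with finite mean, and bounded, right-continuous premium rates. The proof follows the uncontrolled motion between claims and needs neither a dynamic programming principle nor a doubling of variables.

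\section{Introduction}
Under a bonus-malus contract, the price of insurance follows the customer's record: reported claims raise the premium and claim-free periods lower it, see \cite{Lemaire}. It can therefore be cheaper to pay a small loss out of pocket. A natural decision rule is a barrier below which losses are kept from the insurer.

Early studies of such rules are \cite{Straub} and \cite{Lanzenauer}. Models in discrete time are treated by \cite{Charpentier} and, with competing insurers, by \cite{Liang}. For continuous time, see \cite{DePril}, \cite{Zacks} and \cite{Cao}.

\cite{ET} consider a contract with two classes and a finite horizon, in which a fixed period without reports earns an upgrade. Their main result identifies the value function as the unique Lipschitz continuous viscosity solution to a system of Hamilton-Jacobi-Bellman (HJB) equations. They prove Lipschitz continuity case by case, quote a dynamic programming principle, and derive the two viscosity inequalities from it by separate arguments. Comparison is obtained by doubling the variables, with an additional penalty to control growth.

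The model is a piecewise deterministic Markov process. For such processes, fixed point equations based on the first jump are classical, see \cite{Davis}. \cite{BR} obtain them by an embedding into a discrete-time decision process. \cite{DavisFarid}, and in a path-dependent setting \cite{BK}, prove uniqueness for the HJB equation by combining a fixed point argument with the existence and uniqueness theory of local HJB equations. Closest to our treatment of the value function are \cite{BC} and \cite{BF}, who control only the jumps of a semi-Markov or a pure jump Markov process and work with an integrated HJB equation.

In this note, we prove the result of \cite{ET} from the observation that the barrier has no influence on the motion between claims. The value function then satisfies a scalar integral equation along each flow line, and one differentiation gives both viscosity inequalities. For the same reason, the HJB equation is linear in the gradient. The inequalities for a Lipschitz continuous sub- and supersolution can thus be subtracted almost everywhere and integrated along the flow, which gives comparison. We assume a Lipschitz continuous utility, claims with finite mean, and bounded, right-continuous premium rates. Beyond basic analysis, we use only Banach's fixed point theorem, the compensation formula for a compound Poisson process, and Rademacher's theorem.

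The individual devices are known. The fixed point and verification argument follows the works above. Using one strategy for two initial states is the idea of \citet[Lemma~3.1]{ET}, and we remove their case distinction by joining the clocks of the two classes. That Lipschitz continuous viscosity solutions satisfy their equation almost everywhere goes back to \cite{CL}, and the passage between test function and solution in an integral term appears in \cite{Soner}. We prove the versions that we need.

Section~\ref{sec:model} fixes the model. In Section~\ref{sec:value}, we derive the integral equation and the Lipschitz estimate. Section~\ref{sec:HJB} contains the viscosity property and the comparison principle. Section~\ref{sec:num}, which is not needed for the proof, records an error bound for the resulting iteration.

\section{Model setup}
\label{sec:model}
Claims occur at the jump times $T_1<T_2<\dots$ of a Poisson process $N$ with intensity $\lambda>0$. Their sizes $Y_1,Y_2,\dots$ are independent of $N$ and are i.i.d.\ copies of a random variable $Y>0$ with distribution function $F_Y$. The contract ends at time $T>0$. Class $i\in\{1,2\}$ has a deductible $m_i\geq0$ and a premium rate $\pi_i(s)$, where the clock $s$ shows the time since the last report or change of class. Every report leads to class~2, and a period of length $\cS>0$ without reports leads back to class~1. The policyholder has income rate $c$ and utility function $h:\R\to\R$.

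Throughout the paper, we assume that
\begin{itemize}
\item $\mu=\E[Y]<\infty$,
\item $h$ is Lipschitz continuous with constant $L_h$,
\item $\pi_1,\pi_2:[0,\infty)\to\R$ are bounded and right-continuous.
\end{itemize}
\cite{ET} also assume that $F_Y$ is continuous, $\E[Y^2]<\infty$ and $\pi_1<\pi_2<c$, none of which we need. They leave the regularity of the premium rates unspecified, but their proofs use boundedness and continuity.

A state is a point $z=(i,t,s,x)$, consisting of class, time, clock and wealth. The state space $D$ is the disjoint union of
\begin{equation*}
D_1=\{(t,s,x)\in\R^3 : 0\leq s\leq t\leq T\}
\quad\text{and}\quad
D_2=\{(t,s,x)\in D_1 : s\leq\cS\}.
\end{equation*}
A function $f$ on $D$ is thus a pair $(f_1,f_2)$, and we call it Lipschitz continuous if both components are. We write $\|\cdot\|$ for the supremum norm on $D$ and put $h(z)=h(x)$.

Let $g_i=c-\pi_i$, $G_i(s)=\int_0^s g_i(r)\diff r$ and $\gamma=\sup_{i,s}|g_i(s)|$. If no claim occurs for $u\in[0,T-t]$ units of time, the state $z$ moves to
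\begin{equation*}
z_u=\begin{cases}
\big(i,\,t+u,\,s+u,\,x+G_i(s+u)-G_i(s)\big), & i=1\text{ or }s+u\leq\cS,\\
\big(1,\,t+u,\,s',\,x+G_2(\cS)-G_2(s)+G_1(s')\big), & i=2\text{ and }s'=s+u-\cS>0.
\end{cases}
\end{equation*}
This flow includes the upgrade and satisfies $(z_u)_r=z_{u+r}$. Under the barrier $b\geq0$, a claim of size $y$ moves $z$ to
\begin{equation*}
\Gamma(z,y,b)=\begin{cases}
(i,\,t,\,s,\,x-y), & y\leq b,\\
(2,\,t,\,0,\,x-\min(y,m_i)), & y>b.
\end{cases}
\end{equation*}

The set $\mathcal{B}(t)$ of admissible strategies consists of the $[0,\infty)$-valued processes $(b_r)_{t\leq r\leq T}$ which are predictable for the filtration of the aggregate claims. For $z\in D$ and $b\in\mathcal{B}(t)$, the state process $\Xi$ starts from $\Xi_t=z$, follows the flow between claims, and jumps to $\Gamma(\Xi_{T_j-},Y_j,b_{T_j})$ at each $T_j\in(t,T]$. The value function is
\begin{equation*}
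V(z)=\sup_{b\in\mathcal{B}(t)}J(z,b),\qquad J(z,b)=\E[h(\Xi_T)].
\end{equation*}

For a Borel function $f$ on $D$ of at most linear growth, we set
\begin{equation*}
K^bf(z)=\E\big[f(\Gamma(z,Y,b))\big],\qquad Kf(z)=\sup_{b\geq0}K^bf(z).
\end{equation*}
For every constant $M$,
\begin{equation}
\label{eq:mono}
f\leq\tilde f+M\quad\Longrightarrow\quad Kf\leq K\tilde f+M.
\end{equation}
By dominated convergence, $b\mapsto K^bf(z)$ is right-continuous. The supremum may therefore be taken over rational $b$, and $Kf$ is Borel. If $f$ is Lipschitz continuous, so is $Kf$, because $\Gamma(\cdot,y,b)$ maps each $D_i$ into a single class without increasing distances.

With $\cL=\partial_t+\partial_s+g_i(s)\partial_x$ denoting differentiation along the flow, the generator in \cite{ET} reads
\begin{equation*}
\mathcal{A}^bf=\cL f+\lambda(K^bf-f).
\end{equation*}

\section{Representation and regularity of the value function}
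\label{sec:value}
We first construct a candidate and then identify it with $V$. Let $\cV$ be the set of Borel functions $f:D\to\R$ with $\|f-h\|<\infty$. It is complete for the metric $\|f-\tilde f\|$. For $f\in\cV$, define
\begin{equation*}
\Phi f(z)=e^{-\lambda(T-t)}h(z_{T-t})+\int_0^{T-t}\lambda e^{-\lambda r}Kf(z_r)\diff r.
\end{equation*}

\begin{lemma}
\label{lem:flow}
The value function is the unique fixed point of $\Phi$ in $\cV$. The function $V-KV$ is bounded, and
\begin{equation}
\label{eq:flow}
V(z_u)-V(z)=\lambda\int_0^u(V-KV)(z_r)\diff r,\qquad z\in D,\ 0\leq u\leq T-t.
\end{equation}
\end{lemma}

\begin{proof}
A claim changes the wealth by at most its size, so $\|Kf-h\|\leq\|f-h\|+L_h\mu$. The flow changes the wealth by at most $\gamma T$, and the weights in $\Phi$ add up to one. Hence $\Phi$ maps $\cV$ into itself. By \eqref{eq:mono}, it is a contraction with constant $1-e^{-\lambda T}$. Let $v$ be its fixed point. Then $v-Kv$ is bounded, $v=h$ at time $T$, and the equation $v=\Phi v$ at the point $z_u$ reads
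\begin{equation*}
e^{-\lambda u}v(z_u)=e^{-\lambda(T-t)}h(z_{T-t})+\int_u^{T-t}\lambda e^{-\lambda r}Kv(z_r)\diff r.
\end{equation*}
So $u\mapsto v(z_u)$ is absolutely continuous, and the product rule gives \eqref{eq:flow} with $v$ in place of $V$.

It remains to show that $v=V$. Fix $b\in\mathcal{B}(t)$ and put $W(r,y)=v(\Gamma(\Xi_{r-},y,b_r))-v(\Xi_{r-})$. Adding up the increments of $v(\Xi)$ between and at the claims, we get
\begin{equation*}
h(\Xi_T)-v(z)=\lambda\int_t^T(v-Kv)(\Xi_{r-})\diff r+\sum_{t<T_j\leq T}W(T_j,Y_j).
\end{equation*}
The compensation formula \citep[Chapter~VIII]{Bremaud} states that
\begin{equation*}
\E\sum_{t<T_j\leq T}W(T_j,Y_j)=\lambda\,\E\int_t^T\!\!\int_0^\infty W(r,y)\diff F_Y(y)\diff r
\end{equation*}
for every predictable $W$ for which the right-hand side converges absolutely. It applies here, since $(\Xi_{r-})$ is adapted and left-continuous and $|W(r,y)|\leq2\|v-h\|+L_hy$. Therefore,
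\begin{equation}
\label{eq:verif}
J(z,b)-v(z)=\lambda\,\E\int_t^T\big(K^{b_r}v-Kv\big)(\Xi_{r-})\diff r\leq0,
\end{equation}
and so $V\leq v$.

Conversely, let $\varepsilon>0$ and enumerate the nonnegative rationals. Let $\beta(z)$ be the first of them with $K^{\beta(z)}v(z)>Kv(z)-\varepsilon$. The function $\beta$ is Borel, so the feedback rule $b_r=\beta(\Xi_{r-})$ defines, claim by claim, an admissible strategy. For this strategy, \eqref{eq:verif} gives $J(z,b)\geq v(z)-\lambda T\varepsilon$. Hence $V=v$.
\end{proof}

For the regularity of $V$, we measure the progress through both classes on a single scale.

\begin{lemma}
\label{lem:lip}
The value function is Lipschitz continuous.
\end{lemma}

\begin{proof}
Define the \emph{age} of a state as $a=s$ in class~2 and $a=\cS+s$ in class~1. After $u>0$ units of time without a report, the age is $a+u$, and the class is 2 exactly if $a+u\leq\cS$. The income net of premiums over this period is $G(a+u)-G(a)$, where
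\begin{equation*}
G(a)=G_2(a\wedge\cS)+G_1\big((a-\cS)^+\big)
\end{equation*}
is Lipschitz continuous with constant $\gamma$.

Take two states $z,z'$ with the same time $t$, ages $a\leq a'$ and wealths $x,x'$, and use the same process $b\in\mathcal{B}(t)$ for both. Then the same claims are reported. Let $\tau$ be the time of the first report, with $\tau=\infty$ if there is none. Before $\tau\wedge T$, the gap between the two wealths changes by at most $2\gamma(a'-a)$. At $\tau$, it changes by at most $|m_1-m_2|$, and only if the classes differ. This requires a claim in the interval $(t+\cS-a',\,t+\cS-a]$, which has probability at most $\lambda(a'-a)$. After $\tau$, classes and clocks agree and the gap is constant. These bounds do not depend on $b$, so
\begin{equation}
\label{eq:lip}
|V(z)-V(z')|\leq L_h\Big(|x-x'|+\big(2\gamma+\lambda|m_1-m_2|\big)|a-a'|\Big).
\end{equation}

Now let $z=(i,t,s,x)$ and $z'=(i,t+\delta,s',x')$ with $\delta\geq0$. By \eqref{eq:flow}, we have $|V(z)-V(z_\delta)|\leq\lambda\|V-KV\|\delta$. The states $z_\delta$ and $z'$ have the same time. Their ages differ by at most $|s-s'|+\delta$ and their wealths by at most $|x-x'|+\gamma\delta$. Applying \eqref{eq:lip} to them completes the proof.
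\end{proof}

\section{Characterization via the HJB system}
\label{sec:HJB}
Let $D'$ be the set of states with $t<T$ and, in class~2, $s<\cS$. The HJB system is
\begin{gather}
\sup_{b\geq0}\mathcal{A}^bf=\cL f+\lambda(Kf-f)=0\quad\text{on }D',\label{eq:HJB}\\
f_i(T,s,x)=h(x),\qquad f_2(t,\cS,x)=f_1(t,0,x)\quad\text{for }\cS\leq t\leq T.\label{eq:BC}
\end{gather}
A test function is a pair $\varphi=(\varphi_1,\varphi_2)$ of smooth functions on $\R^3$ of at most linear growth. A continuous function $f$ on $D$ is a \emph{viscosity subsolution} to \eqref{eq:HJB} if
\begin{equation*}
\cL\varphi(z)+\lambda(K\varphi-\varphi)(z)\geq0
\end{equation*}
for every $z\in D'$ and every test function with $\varphi\geq f$ on $D$ and $\varphi(z)=f(z)$. For a \emph{supersolution}, both inequalities are reversed, and a \emph{solution} has both properties. Remark~\ref{rem:def} covers the usual variants of this definition.

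\begin{thm}
\label{thm:exist}
The value function is a Lipschitz continuous viscosity solution to \eqref{eq:HJB} and satisfies \eqref{eq:BC}.
\end{thm}

\begin{proof}
The conditions \eqref{eq:BC} follow from $V=\Phi V$, since the flows from $(2,t,\cS,x)$ and $(1,t,0,x)$ agree for $u>0$. By Lemma~\ref{lem:lip}, $V$ and $KV$ are Lipschitz continuous.

Let $z\in D'$. For small $u$, the point $z_u$ stays in the class of $z$, and its right derivative at $u=0$ is $(1,1,g_i(s))$. If $\varphi\geq V$ and $\varphi(z)=V(z)$, then \eqref{eq:flow} and \eqref{eq:mono} give
\begin{equation}
\label{eq:touch}
\cL\varphi(z)\geq\lim_{u\downarrow0}\frac{V(z_u)-V(z)}{u}=\lambda(V-KV)(z)\geq\lambda(\varphi-K\varphi)(z).
\end{equation}
If instead $\varphi\leq V$, both inequalities are reversed.
\end{proof}

For the comparison principle, we first remove the test functions. We use Rademacher's theorem: a Lipschitz continuous function on an open subset of $\R^n$ is differentiable almost everywhere \citep[Section~3.1]{EG}.

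\begin{lemma}
\label{lem:ae}
A Lipschitz continuous viscosity subsolution $f$ to \eqref{eq:HJB} satisfies $\cL f+\lambda(Kf-f)\geq0$ almost everywhere in $D$. A Lipschitz continuous supersolution satisfies the reverse inequality almost everywhere.
\end{lemma}

\begin{proof}
A right-continuous function has at most countably many discontinuities. It therefore suffices to consider an interior point $z$ of $D_i$ such that $f$ is differentiable at $z$ and $g_i$ is continuous at $s$.

Let $\ell>0$ be a Lipschitz constant of $f$. Extend each $f_j$ to $\R^3$ by composing it with the projection onto the convex set $D_j$, which preserves $\ell$. Let $\rho_\varepsilon$ be a standard mollifier of radius $\varepsilon$, so that $|\rho_\varepsilon*f-f|\leq\ell\varepsilon$. Fix $R>0$ and a smooth $\chi:\R^3\to[0,1]$ with $\chi(0)=0$ and $\chi=1$ outside the unit ball. Put
\begin{equation*}
\psi=\rho_\varepsilon*f+3\ell\varepsilon\chi_\varepsilon,
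\end{equation*}
where $\chi_\varepsilon(w)=\chi\big((w-z)/(R\varepsilon)\big)$ in class $i$ and $\chi_\varepsilon=1$ in the other class.

For small $\varepsilon$, the closed ball $B$ of radius $R\varepsilon$ around $z$ lies in the interior of $D_i$. The difference $f-\psi$ is at least $-\ell\varepsilon$ at $z$, at most $-2\ell\varepsilon$ outside $B$, and at most $\ell\varepsilon$ everywhere. So it attains its maximum $k\leq\ell\varepsilon$ over $D$ at some $z^\varepsilon\in B$. The test function $\varphi=\psi+k$ satisfies $f\leq\varphi\leq f+5\ell\varepsilon$ and $\varphi(z^\varepsilon)=f(z^\varepsilon)$. The subsolution property and \eqref{eq:mono} yield
\begin{equation}
\label{eq:approx}
\cL\varphi(z^\varepsilon)+\lambda(Kf-f)(z^\varepsilon)\geq-5\lambda\ell\varepsilon.
\end{equation}
With the remainder $\eta(w)=f_i(w)-f_i(z)-\nabla f_i(z)\cdot(w-z)$, we have
\begin{equation*}
|\nabla\varphi_i(z^\varepsilon)-\nabla f_i(z)|\leq|(\nabla\rho_\varepsilon*\eta)(z^\varepsilon)|+\frac{3\ell\sup|\nabla\chi|}{R}.
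\end{equation*}
The first term on the right tends to zero with $\varepsilon$, because $\eta=o(\varepsilon)$ within distance $(R+1)\varepsilon$ of $z$ and $\int|\nabla\rho_\varepsilon|=O(1/\varepsilon)$. Since $Kf-f$ is continuous, letting first $\varepsilon\to0$ and then $R\to\infty$ in \eqref{eq:approx} gives the inequality at $z$. For a supersolution, take $\psi=\rho_\varepsilon*f-3\ell\varepsilon\chi_\varepsilon$ and minimize $f-\psi$.
\end{proof}

\begin{thm}
\label{thm:comp}
Let $\underline v$ be a Lipschitz continuous viscosity subsolution and $\overline v$ a Lipschitz continuous viscosity supersolution to \eqref{eq:HJB}. Suppose that $d=\underline v-\overline v$ satisfies
\begin{equation}
\label{eq:order}
d_i(T,s,x)\leq0\quad(i=1,2),\qquad d_2(t,\cS,x)\leq\max\{0,d_1(t,0,x)\}\quad(\cS\leq t\leq T).
\end{equation}
Then $\underline v\leq\overline v$ on $D$. In particular, this conclusion holds if $\underline v_i\leq\overline v_i$ on $\partial D_i$ for $i=1,2$.
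\end{thm}

\begin{proof}
The number $M=\sup_D\max\{d,0\}$ is finite, because $d$ is Lipschitz continuous in $t$ and nonpositive at $t=T$. By \eqref{eq:mono}, $K\underline v-K\overline v\leq M$. Subtracting the two inequalities of Lemma~\ref{lem:ae} gives $\cL d\geq\lambda(d-M)$ almost everywhere. Hence the nonnegative function
\begin{equation*}
H=e^{-\lambda t}(M-d)
\end{equation*}
satisfies $\cL H\leq0$ almost everywhere.

It follows that $H$ is nonincreasing along the flow within each $D_i$. Indeed, the change of variables $(t,s,x)\mapsto(t,\,t-s,\,x-G_i(s))$ is a homeomorphism which preserves Lebesgue measure. It maps $D_i$ onto a convex set with nonempty interior, and the flow lines onto segments parallel to the $t$-axis. By Fubini's theorem, on almost every such segment $H$ has derivative $\cL H\leq0$ at almost every time. Being Lipschitz continuous along the segment, it is nonincreasing there. By convexity, every segment parallel to the $t$-axis, also one on the boundary, is a limit of pieces of these segments. Since $H$ is continuous, it is nonincreasing on all of them.

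Put $q=e^{-\lambda T}$. We have shown that
\begin{equation*}
M-d(z)\geq q\big(M-d(z_u)\big)\qquad\text{as long as $z_u$ is in the class of $z$.}
\end{equation*}
In class~1, we follow the flow until time $T$ and obtain $M-d_1\geq qM$. In class~2, we follow it until $t=T$ or $s=\cS$. At that point $M-d\geq qM$, by \eqref{eq:order} and the bound for class~1. Hence $M-d_2\geq q^2M$. Thus $d\leq(1-q^2)M$ on $D$, so $M\leq(1-q^2)M$ and $M=0$.
\end{proof}

\begin{corollary}
The value function is the only Lipschitz continuous viscosity solution to \eqref{eq:HJB} which satisfies \eqref{eq:BC}.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:exist}, $V$ is such a solution. The difference of two such solutions, in either order, satisfies \eqref{eq:order}, so Theorem~\ref{thm:comp} applies.
\end{proof}

\begin{remark}
Lemma~\ref{lem:lip} and Theorems~\ref{thm:exist} and~\ref{thm:comp} correspond to Lemma~3.1 and Theorems~4.1 and~4.2 of \cite{ET}. Their comparison theorem assumes the ordering on all of $\partial D_i$, including the faces $s=0$ and $s=t$, where \eqref{eq:BC} prescribes no values. The weaker hypothesis \eqref{eq:order} is what allows us to deduce uniqueness from \eqref{eq:BC} alone.
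\end{remark}

\begin{remark}
\label{rem:def}
One may also define viscosity solutions with $C^1$ test functions which touch $f$ only locally, keeping $Kf$ in place of $K\varphi$. By \eqref{eq:mono}, sub- and supersolutions in that sense are also sub- and supersolutions in ours, so Theorem~\ref{thm:comp} covers them. Theorem~\ref{thm:exist} holds in that sense as well: omit the last inequality in \eqref{eq:touch}. Both theorems also remain true if the viscosity inequalities are required only at interior points, since Lemma~\ref{lem:ae} uses no others.
\end{remark}

\section{Numerical approximation}
\label{sec:num}
\cite{ET} compute barriers by combining a recursion over the number of jumps with policy iteration. Lemma~\ref{lem:flow} gives a single recursion with an explicit error bound. The bound concerns the exact iterates and does not include discretization errors.

\begin{corollary}
Let $v^0=h$, $v^{n+1}=\Phi v^n$ and $e_n=L_hT(\gamma+\lambda\mu)\,\mathbb{P}(N_T\geq n)$. Then $\|v^n-V\|\leq e_n$. If $\varepsilon\geq0$ and a Borel function $\beta:D\to[0,\infty)$ satisfies $K^{\beta(z)}v^n(z)\geq Kv^n(z)-\varepsilon$ on $D$, then the strategy $b_r=\beta(\Xi_{r-})$ satisfies
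\begin{equation*}
J(z,b)\geq V(z)-\lambda T(\varepsilon+2e_n).
\end{equation*}
\end{corollary}

\begin{proof}
Under any strategy, the expected absolute change of wealth is at most $T(\gamma+\lambda\mu)$, so $\|V-h\|\leq e_0$. Since $\Gamma$ does not change the time, \eqref{eq:mono} holds for each fixed $t$. Moreover,
\begin{equation*}
\int_0^{T-t}\lambda e^{-\lambda r}\,\mathbb{P}(N_{T-t-r}\geq n)\diff r=\mathbb{P}(N_{T-t}\geq n+1).
\end{equation*}
By induction, $|v^n-V|(z)\leq e_0\,\mathbb{P}(N_{T-t}\geq n)\leq e_n$. Consequently, $K^{\beta(z)}V(z)\geq KV(z)-\varepsilon-2e_n$, and the second claim follows from \eqref{eq:verif}.
\end{proof}

\end{document}
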